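# On a Second Cut-off Point for Combinatorial Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In combinatorial group testing, $k$ essential objects among $n$ have to be found by adaptive queries, each of which tells whether a chosen set contains an essential object. At least $\log\binom nk$ queries are necessary. For constant $k/n$, the strategies known so far exceed this bound by a positive multiple of $n$. It is shown that this excess can be avoided at small densities. There is an absolute constant $p_0>0$ such that $\log\binom nk+o(n)$ queries suffice in the worst case for all $k\le p_0n$, even if $k$ is unknown. Hence, for each density $\alpha\le p_0$, the optimal number of queries per object tends to the binary entropy $h(\alpha)$. The same holds for the average number of queries in statistical group testing with $p\le p_0$. The strategies are deterministic and make no errors. The value obtained for $p_0$ is extremely small.

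**Keywords:** Group testing, Cut-off point, Information theoretical bound, Entropy, Query learning.

## 1. INTRODUCTION

Group testing goes back to Dorfman (1943), who proposed pooling blood samples. There are $n$ objects, some of which are essential. A learner asks queries $Q$, which are sets of objects, and receives the answer 1 iff $Q$ contains an essential object. In the statistical setting the objects are essential independently with probability $p$, and the average number of queries is minimized. In the combinatorial setting exactly $k$ objects are essential, and $M(k,n)$ denotes the optimal worst case number of queries. Logarithms are to the base 2, and $h$ is the binary entropy function.

For $0<k<n$ there are two obvious bounds,
$$\log\binom nk\le M(k,n)\le n-1 .$$
For each of them one can ask at which densities $k/n$ it is tight.

For the upper bound this is the cut-off problem. Ungar (1960) solved its statistical version. Hu, Hwang, and Wang (1981) and Fischer, Klasner, and Wegener (1997) conjectured that $M(k,n)=n-1$ iff $k/n\ge 1/3$. The latter authors proved this for queries of size at most 2. For general queries, Du and Hwang (1982) proved $M(k,n)=n-1$ for $k/n\ge 8/21$. Riccio and Colbourn (2000) proved it for every fixed density above $1/\log_{3/2}3\approx0.369$ and large $n$.

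For the lower bound, the binary splitting strategy of Hwang (1972) needs at most about $k$ additional queries. The bound is therefore tight to first order if $k=o(n)$; see Baldassini, Johnson, and Aldridge (2013). Allemann (2013) reduced the excess to $0.187k+O(\log k)$ for $n\ge38k$. At constant density such an excess is linear in $n$. Aldridge (2019) analysed binary splitting in this range and obtained more than 0.9 bits per query in the worst case and more than 0.95 bits on average. Zaman and Pippenger (2016) analysed the best nested strategies for small $p$. Aldridge, Johnson, and Scarlett (2019, Section 5.5) survey the subject. To our knowledge, these and other published results do not determine the limit of $M(k,n)/n$ at any density strictly between 0 and $1/3$.

We prove that this limit equals $h(\alpha)$ for all densities $\alpha$ up to an absolute constant $p_0>0$. Thus there is a second cut-off point, below which the information theoretical bound is correct up to $o(n)$. We do not decide the conjecture on the first cut-off point.

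The difficulty is that almost every query must split the remaining possibilities almost evenly. A query of untested objects has the answer 0 with probability $(1-p)^j$, which in general is not $1/2$. At the end of a binary search only a few candidates are left, and the choice is coarser still. We correct each query by adding objects from other, unfinished searches. Queries that serve two searches at once were used by Chang and Hwang (1980), and overlapping queries by Allemann (2013). Carrying fractions of a bit from one step to the next is familiar from arithmetic coding (Rissanen, 1976). The new point is that the correcting objects can be produced by the method itself, at a cost that tends to zero under iteration.

Section 2 introduces the bookkeeping. Section 3 simulates an unbalanced question by almost balanced queries, given certain auxiliary sets. Section 4 obtains these sets cheaply from a device called a tuner. Section 5 turns each tuner into one of half the price. Section 6 contains the main theorems.

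## 2. TOKENS AND THEIR ACCOUNTS

We fix the absolute constants
$$K=10^9,\qquad r=31,\qquad \gamma=\frac1{2^r+1},\qquad J=\Big\lceil\frac{\ln(1/\gamma)}{\gamma}\Big\rceil,$$
$$C=5J(2r+1),\qquad d=80CK,\qquad p_0=\frac{(\gamma^2/4)^d}{2K}.$$
Note that $\gamma\le 1/(2K)$. A number $p\in(0,p_0]$ is fixed until the end of the proof of Theorem 1.

The *value* of a set of objects is 1 if it contains an essential object, and 0 otherwise. A *token* is a set of objects together with a *label* $c\in(0,1)$. Its *mass* is $-\ln(1-c)$. We put
$$I(c,1)=\log\frac1c,\qquad I(c,0)=\log\frac1{1-c}.$$
It helps to think of $c$ as the probability of the value 1. Formally a label is just a number. No randomness is used, and all estimates hold for every set of essential objects.

**Loans.** The learner is divided into procedures which lend tokens to each other. A borrower can end a loan in two ways. It can *return* the token, and then nothing is paid. Or it can *settle* the token by stating its correct value $y$, and then the lender pays it $I(c,y)$.

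At the beginning all objects belong to the *pool*, which lends single objects with label $p$. A returned object can be lent again. A settled object is classified and is never lent again. If there are $k$ essential objects, the pool therefore pays at most
$$k\log\frac1p+(n-k)\log\frac1{1-p}. \tag{1}$$

**Groups.** A *group* is a list of tokens held by one procedure. Its value is the value of their union. Its label is $z=1-\prod(1-c_i)$, where the $c_i$ are the labels of the tokens, so masses add.

If a group is found to have value 0, all its tokens are settled, which yields $I(z,0)$. If it is found to have value 1, the procedure books a *claim* of $I(z,1)$ on the group. The *income* of a procedure is the sum of the payments it has received and its current claims. If a claim rests on a single token, that token is settled and the claim is dropped. This does not change the income.

**Lemma 1:** Let a claim rest on a group with label $z$, consisting of two subgroups $A$ and $B$ with labels $z_A$ and $z_B$. Call $\theta=z_A/z$ the *ratio* of $A$. Suppose that the value $y$ of $A$ becomes known. If $y=1$, return the tokens of $B$ and replace the claim by one on $A$. If $y=0$, settle the tokens of $A$ and replace the claim by one on $B$. Then the income grows by exactly $I(\theta,y)$.

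**Proof:** In both cases the new claim rests on a group of value 1. If $y=1$, the income grows by $\log(z/z_A)$. If $y=0$, it grows by $\log\frac{z}{(1-z_A)z_B}$, and $(1-z_A)z_B=z-z_A$. $\square$

**Suppliers.** The *loss* of a procedure is the number of its queries, plus the payments it has made, minus its income. The word *bounded* means bounded independently of $n$, of the answers, and of time.

A *supplier* is a procedure which lends tokens on request. It has *price* $\omega$ if the following holds whenever its client holds a bounded number of tokens at a time. At every moment, the supplier and its subprocedures together hold a bounded number of objects, tokens, and claims, and their total loss is at most
$$\omega\cdot(\text{number of requests})+\text{a bounded amount}.$$
When we estimate the loss of a client, we charge it a *fee* $\omega$ for each request and then ignore the supplier. Suppliers keep their state between calls. Each construction uses a fixed finite number of copies of them, so the bounded amounts add up to a bounded amount.

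We need the following three devices.

- A *source* is a supplier which, on a request $\theta\in[\gamma^2/4,1/2]$, lends a token with label $\theta$.
- A *tuner* is a supplier which, on a request $t\in[10.5p,12.5p]$, lends two tokens, each consisting of one object. Their masses are $a$ and $t-a$, for some $a\in[3.5p,4.5p]$ of the tuner's choice.
- A *probe for the label $c$ with excess $\rho$* finds the value $y$ of any given set with loss at most $I(c,y)+\rho$, and holds no tokens afterwards. If no label is mentioned, we mean a family of such probes for all $c\in[\gamma,0.45]$.

A single query is a probe with excess 1. A tuner of price $20p$ is obtained by borrowing two objects from the pool and lending them with masses $4p$ and $t-4p$. Both new labels exceed $p$. So this tuner loses nothing on essential objects, and it loses at most $t/\ln2<20p$ per request on non-essential ones.

**Interrupted runs.** Our procedures are nested to a bounded depth. Some of them repeat a round an unbounded number of times. In each such loop, a round contains at least one query and a bounded number of queries, requests, and calls of its own. Except in the main loop of Section 6, the total loss of the completed rounds is bounded from above. By induction on the depth, an unfinished call therefore contributes only a bounded amount to the loss. For this reason we estimate only completed calls. The case that the pool runs empty is treated in Section 6.

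## 3. SIMULATING AN UNBALANCED QUESTION

We want to find the value of a set $v$ with loss close to $I(c,y)$. We add tokens from a source of price $\omega>0$ until the query is almost balanced.

Let $b_1,\dots,b_j\in[\gamma,1/2]$ with $j\le J$. Suppose that for each $i$ we have a probe for the label $b_i$ with excess $W_i\ge 0$. Put
$$\sigma=\prod_{i\le j}(1-b_i),\qquad a_i=\frac{b_i}2\prod_{l<i}(1-b_l),\qquad V_i=j\omega+W_1+\dots+W_i,$$
$$P_i=a_i2^{-V_i},\qquad S_i=1-P_1-\dots-P_i,\qquad \theta_i=P_i/S_{i-1}.$$
We assume that $c\ge\gamma$, that $V_j\le1$, and that
$$\sigma=2^x\frac c{1-c}\quad\text{for some }x\ge0. \tag{2}$$

Since $\sum a_i=(1-\sigma)/2$, all $S_i$ are at least $1/2$. Hence $\theta_i\le 2a_i\le1/2$. Also $\theta_i\ge a_i/2\ge\gamma\sigma/4\ge\gamma^2/4$. So the labels $\theta_i$ can be requested from the source. They satisfy $\prod_{l\le i}(1-\theta_l)=S_i$.

**Algorithm 1:**

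a) Borrow tokens $T_1,\dots,T_j$ with labels $\theta_1,\dots,\theta_j$. Ask the query $v\cup T_1\cup\dots\cup T_j$.

b) If the answer is 0, settle all $T_i$ and stop. The value of $v$ is 0.

c) Otherwise find the values of $T_1,T_2,\dots$ in turn until the value 1 occurs. For $T_i$ use the probe for the label $b_i$.

> **Case 1:** $T_i$ is the first token with value 1. Settle $T_1,\dots,T_i$, return the other tokens, and go to a).
>
> **Case 2:** All $T_i$ have value 0. Settle them and stop. The value of $v$ is 1.

A round ending in Case 1 costs at most $\log(1/a_i)+V_i$, including fees, and its settlements yield $\log(1/P_i)$. Its loss is at most 0, so only the last round matters. Put
$$Z=2(1-c)S_j=1+c(2^x-1)+2(1-c)\sum_i a_i(1-2^{-V_i}). \tag{3}$$
A round ending in b) has loss at most
$$j\omega+1+\log S_j=I(c,0)+\log Z+j\omega .$$
By (2), a round ending in Case 2 has loss at most
$$1+\log(1/\sigma)+V_j+\log S_j=I(c,1)+\log Z+V_j-x .$$
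Thus Algorithm 1 is a probe for the label $c$ with excess
$$\log Z+\max\{j\omega,\;V_j-x\}. \tag{4}$$

**Lemma 2:** A source of price $\omega$, where $0<\omega\le1/(20C)$, yields a probe with excess $C\omega$.

**Proof:** Let $U=J(2r+1)\omega$, so that $U\le0.01$. We use $1-2^{-V}\le V\ln2$ and $\log Z\le(Z-1)/\ln2$, and we apply Algorithm 1 in three ways.

i) For $c=\gamma$ take $j=r$ and $b_i=1/2$. A single query is a probe for the label $1/2$ with excess 0. Condition (2) holds with $x=0$, and (3) gives $\log Z\le r\omega$. We obtain a probe for the label $\gamma$ with excess $2r\omega$.

ii) For $c\in[\gamma,0.45]$ choose $j$ with
$$(1-\gamma)^{j+1}<\frac c{1-c}\le(1-\gamma)^j .$$
Then $1\le j\le J$. Take all $b_i=\gamma$ and use the probe from i). Then $V_j\le U$, and (2) holds with $0\le x\le0.01$. By (3) and (4), the excess is at most $x/2+2U\le0.05$.

iii) Suppose that we have a probe with excess $x\le0.05$ for all labels in $[\gamma,0.45]$. Given $c$ in this range, define $\sigma$ by (2) with this $x$. Then $\gamma\le\sigma<0.85$. Choose $j$ with $(1-\gamma)^{j+1}<\sigma\le(1-\gamma)^j$, so that again $1\le j\le J$. Take
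$$b_1=\dots=b_{j-1}=\gamma,\qquad b_j=1-\frac{\sigma}{(1-\gamma)^{j-1}}\in[\gamma,2\gamma].$$
Use the probe from i) for $i<j$ and the given probe for $i=j$. Then $V_i\le U$ for $i<j$, and $V_j\le U+x$. Moreover, $2a_j\le2\gamma$ and $2^x-1\le1.04\,x\ln2$. Hence (3) gives
$$\log Z\le0.45\cdot1.04\,x+U+2\gamma x\le x/2+U .$$
By (4), the new probe has excess $x/2+2U\le0.05$.

We start with ii) and repeat iii). The excess tends to $4U$. After a finite number of steps, which does not depend on $c$, it is at most $5U=C\omega$. The resulting probe holds at most $J$ tokens at each level of its recursion. $\square$

## 4. FROM A TUNER TO A CHEAP SOURCE

In this section and the next we are given a tuner of price $wp$, where $0<w\le20$. We put
$$\tau=w/K\le2\cdot10^{-8}.$$

A *cell* is a group with a prescribed label in $[Kp,2Kp)$. Let $\mu$ be the corresponding mass. The cell consists of three parts, in the following order.

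- The first part, which may be empty, consists of *riders*. These are given tokens of one object each, with labels in $[p,11p]$ and total mass at most $\mu-30p$.
- Then objects from the pool are added until the missing mass $t$ lies in $[10.5p,12.5p]$. This is possible since each has mass between $p$ and $2p$. At least one object is added.
- The last two tokens are obtained from the tuner by the request $t$. The lighter one comes first.

A *halving tree* with label $z\in[Kp,1-1/e]$ is a group defined recursively. If $z<2Kp$, it is a cell. Otherwise it consists of two halving trees with labels $z/2$ and $z/(2-z)$. Together these have label $z$, and the first has ratio $1/2$.

A group of mass at most 1 which is composed of cells has at most $1/(Kp)$ cells. So the fees for building it are at most $\tau$.

**Lemma 3:** Let a claim rest on a halving tree, and let a probe with excess $\rho$ be given. Then all tokens of the tree can be settled or returned with loss at most $3K\rho$. The first token of at least one cell is settled.

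**Proof:** As long as the claim does not rest on a cell, query the first subtree and apply Lemma 1. Each step costs 1 and yields 1.

In the cell, find the values of the tokens in order until a value 1 occurs or only one token is left. For each token use the probe whose label is the ratio of that token in the remaining group, and apply Lemma 1. Each step has loss at most $\rho$, and a cell has at most $3K$ tokens.

It remains to check that the ratios lie in $[\gamma,0.45]$. They are at least $p/(2Kp)\ge\gamma$. A token of mass $m$ which is followed by total mass $m'$ has ratio
$$\frac{1-e^{-m}}{1-e^{-m-m'}}\le1.01\,\frac m{m+m'} .$$
The fraction $m/(m+m')$ is at most $12/42$ for a rider, $2/12.5$ for an object from the pool, and $4.5/10.5$ for the first token from the tuner. So the ratio is less than $0.45$. $\square$

One group of value 1 can provide many tokens with a prescribed label before it has shrunk to a cell. This makes sources cheap.

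**Lemma 4:** There are a source of price $\tau$ and a probe with excess $\tau/(3K)$.

**Proof:** We first show that a probe with excess $\rho$ yields a source of price
$$(3\tau+3K\rho)/d. \tag{5}$$

A *depot of type* $\theta\in[\gamma^2/4,1/2]$ is a group with label $z_0=1-2^{-1-\tau}$. Its mass is less than 1. It is divided as a complete binary tree of depth $d$, in which each first child has ratio $\theta$. Both children of a node with label $z$ have labels at least $\gamma^2z/4$. So the nodes at depth $d$ have labels at least $Kp$, and we build them as halving trees without riders.

To *open* a depot, build such a group and query it. If the answer is 0, settle it and try again. This attempt has loss at most $\tau+1-(1+\tau)=0$. If the answer is 1, book the claim. This attempt has loss at most
$$\tau+1+\log z_0=\tau+\log(2-2^{-\tau})\le2\tau .$$

An open depot lends the union of the first child of the node carrying the claim, as a token with label $\theta$. If the token is returned, nothing changes. If it is settled, we apply Lemma 1, and the income equals the payment to the client. After $d$ settlements the claim rests on a halving tree, and we close the depot by Lemma 3. A closed depot has thus served at least $d$ requests, with total loss at most $2\tau+3K\rho$.

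The source uses a finite set of types. It is chosen so fine that each admissible request $\theta'$ has a type $\theta$ with $|I(\theta',y)-I(\theta,y)|\le\tau/d$ for both values of $y$. The request is served by a depot of type $\theta$, and the token receives the label $\theta'$. A new depot is opened only if every open depot of this type has a token on loan. Hence the number of open depots is bounded, and (5) follows.

Now start with $\rho_0=1$ and alternate (5) with Lemma 2. This gives sources and probes with
$$\omega_{i+1}=\frac{3\tau+3K\rho_i}{80CK},\qquad \rho_{i+1}=C\omega_{i+1}\le\frac{\tau}{20K}+\frac{\rho_i}{20}.$$
By induction $\rho_i\le1$, so $\omega_{i+1}\le1/(20C)$ and Lemma 2 is applicable. After finitely many steps, $\omega_i\le\rho_i\le\tau/(3K)$. $\square$

From now on we use this source and this probe. In particular, the loss in Lemma 3 is at most $\tau$.

**Lemma 5:** Let $m$ borrowed tokens be given, each consisting of one object and having a label in $[p,11p]$. They can all be settled with loss at most $3\tau(40pm+1)$.

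**Proof:** Repeat the following round until all given tokens are settled. Build a halving tree with label $z=2^{-1-2\tau}$. Fill its cells one after the other with unsettled given tokens as riders, as long as these fit. Query the tree. If the answer is 0, settle it. If the answer is 1, book the claim and apply Lemma 3, keeping the unsettled riders for the next round.

A round with answer 1 has loss at most $\tau+1-(1+2\tau)+\tau=0$. A round with answer 0 has loss at most $\tau+\log(2-2^{-2\tau})\le3\tau$.

Each given token has mass at most $12p$. If some of them do not fit into the tree, then every cell of mass $\mu$ contains riders of total mass at least $\mu-42p\ge\mu/2$. The tree has mass at least $0.6$. So each round with answer 0 either finishes the work or settles riders of total mass at least $0.3$. There are at most $40pm+1$ such rounds. $\square$

## 5. HALVING THE PRICE OF A TUNER

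An object in a group of value 1 and label $z$ has ratio about $p/z$. With a source we can choose $z$ freely. Producing such a group has loss $O(\tau)$, but the group can lend $\Theta(1/p)$ of its objects one after the other. This suggests the price $O(\tau p)=O(wp/K)$.

There are two obstacles. The requests cannot be foreseen, so we keep many groups with finely spaced labels. Also, an adversary can destroy a group early by declaring a lent object essential. We therefore raise the labels of these objects slightly, so that the tuner gains whenever this happens.

**Lemma 6:** If there is a tuner of price $wp$ with $0<w\le20$, then there is a tuner of price $wp/2$.

**Proof:** Let
$$L=\lfloor10^{-4}/p\rfloor,\qquad p'=2^{5000\tau}p,$$
and let $N\ge24/(\tau p)$ be a multiple of 200.

*Chains.* A *chain* with parameter $s\in[3,10]$ is a group consisting of $L$ objects from the pool, followed by one token with label $1/s$ from the source.

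In all calculations for chains we give the $L$ objects the label $p'$. This needs two corrections, because the pool pays according to the label $p$. For an essential object the pool pays $5000\tau$ more than we have calculated. We call this amount the *bonus*. For a non-essential object it pays less, by
$$\log\frac{1-p}{1-p'}\le10^4p\tau .$$
The total shortfall of one chain is therefore at most $\tau$.

The label $z$ of a new chain lies between $1/s$ and $1/s+0.0002$. To *open* a chain, build one and find its value with the probe for the label $z-3\tau$. If the value is 0, settle the chain and try again. The fee, the excess, and the shortfall add up to at most $3\tau$. So this attempt has loss at most
$$3\tau-\log\frac{1-z+3\tau}{1-z}\le0 .$$
If the value is 1, book the claim. This attempt has loss at most
$$2\tau+\log\frac z{z-3\tau}\le46\tau .$$

An open chain passes through the stages $i=1,\dots,L$. In stage $i$ the value of its $i$-th object is found and Lemma 1 is applied. If the object is essential, the chain *dies*: its other tokens are returned and the bonus is earned. If the chain survives all stages, its last token is settled.

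In stage $i$ the ratio of the current object is
$$c_i(s)=\frac{p'}{1-\kappa_i(1-1/s)},\qquad\text{where }\kappa_i=(1-p')^{L-i+1}.$$
The denominator lies between $1/s$ and $1/s+0.0002$. Hence $p\le c_i(s)\le11p$, and the derivative of $c_i$ lies in $(0,p']$. The mass $f_i(s)=-\ln(1-c_i(s))$ is therefore increasing and satisfies
$$f_i(3)\le3.5p,\qquad f_i(10)\ge9p,\qquad f_i'(s)\le8p/7. \tag{6}$$

*Racks.* A *rack* consists of $N$ chains, opened with the parameters $s_j=3+7j/N$ for $1\le j\le N$. Its living chains pass through the stages together. One stage is carried out as follows.

**Algorithm 2:**

a) If more than $N/100$ chains are dead at the beginning of the stage, go to d).

b) Serve $N/200$ requests. For each request lend the current objects of two living chains which have not yet lent in this stage.

c) Wait until all lent tokens have been settled or returned.

d) Treat each current object whose value has not been stated as a token whose label is its ratio. Have these tokens settled by the procedure of Lemma 5.

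We show that each request $t$ can be served in b). Put $s_0=3$ and assign the interval $[f_i(s_{j-1}),f_i(s_j)]$ to chain $j$. By (6), these intervals cover $[3.5p,9p]$ and have length at most $8p/N$. At most $N/50$ chains are dead or have already lent. The union $E$ of their intervals has measure at most $0.16p$.

For $a\in[3.5p,4.5p]$ we have $t-a\in[6p,9p]$. The conditions $a\in E$ and $t-a\in E$ exclude a set of values $a$ of measure at most $0.32p<p$. So there is an $a$ such that both $a$ and $t-a$ lie in intervals of available chains. The two chains are different, since $t-2a\ge1.5p$. We lend their current objects with the masses $a$ and $t-a$.

Each of these masses differs from the corresponding $f_i(s_j)$ by at most $8p/N$, and all labels involved are at least $p$. So the payment to the client exceeds the income from Lemma 1 by at most $12/N$ per token. This *rounding loss* is at most $\tau p$ per request. In d), the payments of the chains equal their income from Lemma 1.

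*The price.* Apart from rounding losses and bonuses, the loss of a rack over its whole life is at most
$$46\tau N+\tau N+3\tau L(40pN+1)\le50\tau N .$$
The three terms account for the opening of the chains, the shortfall, and step d).

If step b) is skipped in some stage, then more than $N/100$ chains have died. Their bonuses exceed $50\tau N$ and cover this loss. Otherwise the rack serves $LN/200$ requests, and its loss per request is at most
$$10^4\tau/L\le2\cdot10^8\tau p=wp/5 .$$
Together with the rounding loss, this is less than $wp/2$.

The new tuner opens a rack only if a request arrives while all existing racks are waiting in step c). Each waiting rack has a token on loan to the client. Hence the number of unfinished racks is bounded, and so is the number of tokens which they hold. Apart from rounding losses, they contribute a bounded amount to the loss. $\square$

## 6. THE SECOND CUT-OFF POINT

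**Theorem 1:** Let $0<p\le p_0$ and $\varepsilon>0$. There is a constant $A=A(p,\varepsilon)$ with the following property. For every $n$ there is a deterministic strategy which identifies every set of essential objects. If this set has $k$ elements, the strategy asks at most
$$k\log\frac1p+(n-k)\log\frac1{1-p}+\varepsilon n+A$$
queries. All queries have size at most $(J+2)/p$.

**Proof:** Start with the tuner of price $20p$ from Section 2. Apply Lemma 6 until the price $wp$ satisfies $\tau=w/K\le\varepsilon/2$. The learner repeats the following round.

**Algorithm 3:**

a) Build a halving tree with label $1/2$ and without riders, and query it.

b) If the answer is 0, settle the tree. Otherwise book the claim and apply Lemma 3.

As soon as any procedure asks the pool for an object and none is available, all procedures are stopped. Then each object on loan is queried individually. All other objects have been settled, so the strategy is correct.

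A completed round has loss at most $2\tau$. It settles at least one object with the pool, so at most $n$ rounds are completed. Hence, at every moment before the stop, the sum of the losses of all procedures is at most $2\tau n$ plus a bounded amount.

In this sum the payments between procedures cancel. What remains is the number of queries, minus the payments of the pool, minus the current claims. The number of claims is bounded, and each is at most $\log(1/p)$. So the number of queries never exceeds (1) by more than $\varepsilon n$ plus a bounded amount. Since every round of every unbounded loop contains a query, the stop is reached. At that moment only a bounded number of objects are on loan. This proves the bound.

All tokens in cells are single objects of mass at least $p$. So halving trees, depots, and tokens from sources contain at most $1/p$ objects, and chains contain at most $2/p$. Each query consists of a subset of one such set and at most $J$ tokens from a source. $\square$

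The bound of Theorem 1 holds for every input. This allows the learner to adjust $p$ during the search.

**Theorem 2:** i) There are deterministic strategies which do not use the knowledge of $k$, identify every set of essential objects, and ask at most $\log\binom nk+o(n)$ queries whenever $k\le p_0n$. The error term is uniform in $k$.

ii) If $k/n\to\alpha$ and $0\le\alpha\le p_0$, then $M(k,n)/n\to h(\alpha)$.

iii) In statistical group testing with fixed $p\in(0,p_0]$, the optimal average number of queries is $h(p)n+o(n)$.

**Proof:** i) We use the "follow the leader" rule of sequential prediction; see Cesa-Bianchi and Lugosi (2006). Fix $\varepsilon\in(0,p_0)$ and a finite subset $G$ of $[\varepsilon,p_0]$ which has a point within $\varepsilon^2$ of each point of this interval. Choose an integer $b$ with $\varepsilon b\ge A(p,\varepsilon)$ for all $p\in G$. Divide the objects into blocks of size $b$, and test the fewer than $b$ remaining objects individually.

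Let $\alpha_t$ be the fraction of essential objects in block $t$, and let
$$\ell_t(p)=\alpha_t\log\frac1p+(1-\alpha_t)\log\frac1{1-p}.$$
On $[\varepsilon,p_0]$ this function has Lipschitz constant at most $2/\varepsilon$. Let $\pi_t$ be the point of $[\varepsilon,p_0]$ nearest to $(\alpha_1+\dots+\alpha_t)/t$, and let $\pi_0=\varepsilon$. Then $\pi_t$ minimizes $\ell_1+\dots+\ell_t$ on the interval, and $|\pi_t-\pi_{t-1}|\le1/t$. Induction on $T$ gives
$$\sum_{t\le T}\ell_t(\pi_t)\le\sum_{t\le T}\ell_t(\pi_T)=\min_{\varepsilon\le p\le p_0}\ \sum_{t\le T}\ell_t(p). \tag{7}$$

The learner treats block $t$ by Theorem 1, with a point of $G$ nearest to $\pi_{t-1}$. This takes at most
$$b\Big(\ell_t(\pi_t)+\frac2{\varepsilon t}+4\varepsilon\Big)$$
queries. We sum over the blocks and apply (7) with $p=\max\{k/n,\varepsilon\}$. For this $p$, the expression (1) is at most $nh(k/n)+nh(\varepsilon)$. So the total number of queries is at most
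$$nh(k/n)+(h(\varepsilon)+4\varepsilon)n+O_\varepsilon(\log n).$$
We have $nh(k/n)\le\log\binom nk+\log(n+1)$. The claim follows by letting $\varepsilon$ tend to 0 sufficiently slowly.

ii) The lower bound follows from $M(k,n)\ge\log\binom nk$. The upper bound follows from Theorem 1 with $p=\alpha$ if $\alpha>0$, and from i) if $\alpha=0$.

iii) The expectation of (1) is $h(p)n$, so Theorem 1 gives the upper bound. The answer sequences of a correct strategy form a prefix code for the set of essential objects. Their average length is therefore at least the entropy $h(p)n$. $\square$

## 7. DISCUSSION

Let $\alpha_*$ be the supremum of all $\alpha$ such that $M(k,n)=\log\binom nk+o(n)$ uniformly for $k\le\alpha n$. Theorem 2 shows that this second cut-off point is positive. Hu, Hwang, and Wang (1981) proved
$$M(k,n)\ge\min\Big\{n-1,\ 2l+\log\binom{n-l}{k-l}\Big\}\qquad\text{for }0<l\le k<n .$$
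At any fixed density strictly between $1/4$ and $1/2$, taking $l$ to be a small multiple of $n$ gives a linear excess over $\log\binom nk$. Hence
$$p_0\le\alpha_*\le1/4 .$$

The gap is enormous. Our constants were chosen to make the estimates easy to check, and the strategies have no practical value. The proof depends only on the fact that $p_0$ is independent of the price $wp$ in Lemma 6. This is why the excess per object can be made arbitrarily small at a fixed density. The size of the queries does not grow in this process. What grows is the number of searches kept open at the same time.

The value of $\alpha_*$ remains open, as does the true order of $M(k,n)-\log\binom nk$ below it. We also do not know whether the statistical problem has the same second cut-off point.
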